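# Minimax Equalities and Dictatorship for Set-Valued Mappings under Cone-Convexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a set-valued mapping satisfies the minimax equality after every continuous increasing scalarization. Suppose that the ordering cone is closed, convex, pointed, and solid, that the range is relatively compact, and that the mapping is cone-convex-like in its first variable and cone-concave-like in its second. We prove that all these equalities hold if and only if one player is a dictator. This means that the opponent offers a set of outcomes, and the dictator can secure any one of them against all replies, up to an arbitrarily small error. The error disappears for compact strategy sets and separately lower semicontinuous mappings. When all continuous scalarizations are admitted, we prove a dictatorship theorem for continuous single-valued mappings from compact path-connected strategy sets into a metric space, without convexity. Consequences for saddle points and examples delimiting the hypotheses are included.

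## 1. Introduction

Fan's minimax theorem [1] has been extended to vector-valued and set-valued mappings by many authors; see [2–5]. The usual method is to compose the mapping $F$ with an increasing function $h$, either a positive linear functional or a Gerstewitz function, and to use the scalar equality

$$\sup_{y\in Y}\ \inf\bigcup_{x\in X}h(F(x,y))=\inf_{x\in X}\ \sup\bigcup_{y\in Y}h(F(x,y)). \tag{1.1}$$

Lin, Ansari, and Lai [5] follow this method under several "above" and "below" cone-convexities, and hypothesis (iv) of their Theorem 4.9 ranges over all continuous increasing $h$. This suggests a question. Which mappings with these cone-convexities satisfy (1.1) for *every* such $h$?

Without order or convexity, the corresponding property is called tightness. Edmonds and Fulkerson [6] identified it, for finite sets, with a blocking relation between two families of sets. Gurvich [7] proved that it is equivalent to Nash solvability (see also [8]), and Abdou [9] extended this equivalence to infinite game forms. Tight forms are plentiful and include all finite two-person games with perfect information. For bilinear vector payoffs, it is known that the order of play can matter [10, 11] and that nonlinear utilities can destroy equilibria [12]. The results of [13] and [14, Section 7] concern utilities that work for all matrix games. To our knowledge, the payoffs that work for all increasing utilities have not been classified, even for matrix games.

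We show that, for mappings with relatively compact range, cone-convexity leaves only one possibility: a player is a dictator. Section 2 contains the definitions. In Section 3, we classify blocking pairs of families of compact convex sets in $\mathbb R^n$. In Section 4, we deduce the main theorem in topological vector spaces, prove an unordered counterpart under path-connectedness, and give examples. Section 5 treats saddle points.

## 2. Preliminaries

Unless stated otherwise, $X,Y$ are nonempty sets, $\mathcal Z\ne\{0\}$ is a real Hausdorff topological vector space, $C\subset\mathcal Z$ is a closed convex pointed cone, and $e\in\operatorname{int}C$. The dual cone is $C^*$. All set-valued mappings have nonempty values. For $F:X\times Y\rightrightarrows\mathcal Z$, we write $F(x,Y)=\bigcup_yF(x,y)$ and $F(X,y)=\bigcup_xF(x,y)$. The *minimizer* chooses $x$ and the *maximizer* chooses $y$.

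A function $h:\mathcal Z\to\mathbb R$ is *increasing* if $z'-z\in\operatorname{int}C$ implies $h(z)<h(z')$. If $h$ is also continuous, then $z'-z\in C$ implies $h(z)\le h(z')$. The Gerstewitz function $\psi(z)=\min\{t:z\in te-C\}$ is continuous, sublinear, and negative on $-\operatorname{int}C$.

We denote the left and right sides of (1.1) by $v_-(h)$ and $v_+(h)$. Always $v_-(h)\le v_+(h)$.

**Definition 2.1.** $F$ has the *universal minimax property* if $v_-(h)=v_+(h)$ for every continuous increasing $h$.

**Definition 2.2.** Let $\varepsilon\ge0$.

(a) The minimizer is an *$\varepsilon$-dictator* if there is $\bar y\in Y$ such that, for each $z\in F(X,\bar y)$, some $x\in X$ satisfies $F(x,Y)\subset z+\varepsilon e-C$.

(b) The maximizer is an *$\varepsilon$-dictator* if there is $\bar x\in X$ such that, for each $z\in F(\bar x,Y)$, some $y\in Y$ satisfies $F(X,y)\subset z-\varepsilon e+C$.

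A player is a *dictator* if the condition holds for every $\varepsilon>0$, and an *exact dictator* if it holds for $\varepsilon=0$.

A mapping $G$ is lower (resp., upper) semicontinuous if $\{x:G(x)\subset D\}$ is closed (resp., open) whenever $D$ is closed (resp., open). It is continuous if it is both. We sometimes use the condition

**(L)** $X,Y$ are compact spaces, and $x\mapsto F(x,Y)$ and $y\mapsto F(X,y)$ are lower semicontinuous.

For compact $X,Y$, it holds whenever $F$ is lower semicontinuous in each variable separately.

**Lemma 2.3.** *Let the range of $F$ lie in a compact set $Q$.*

(a) *If there is a dictator, then $F$ has the universal minimax property.*

(b) *Under* (L), *a dictator is exact, and the condition with $\varepsilon=0$ extends to all $z$ in the closure of $F(X,\bar y)$ or $F(\bar x,Y)$, respectively.*

*Proof.* By symmetry, let the minimizer be a dictator.

(a) With $\bar y$ chosen for $\varepsilon$, we have

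$$v_+(h)\le\inf_{z\in F(X,\bar y)}h(z+\varepsilon e)\le v_-(h)+\max_{z\in Q}\bigl(h(z+\varepsilon e)-h(z)\bigr).$$

The last term tends to $0$ with $\varepsilon$.

(b) The function $x\mapsto\sup\psi(F(x,Y)-z)$ is lower semicontinuous, so it attains a minimum $m(z)$. Since $m(z)\le m(z')+\psi(z'-z)$, the function $m$ is continuous. The sets $\{y:m\le\varepsilon\text{ on }F(X,y)\}$, $\varepsilon>0$, are nonempty, closed, and nested. For $\bar y$ in their intersection, $m\le0$ on the closure of $F(X,\bar y)$. □

**Definition 2.4** (see [5, 15]). A mapping $G:X\rightrightarrows\mathcal Z$ is *above-$C$-convex-like* (resp., *below-$C$-convex-like*) if, given $x_1,x_2\in X$ and $\lambda\in[0,1]$, some $x'\in X$ satisfies

$$G(x')\subset\lambda G(x_1)+(1-\lambda)G(x_2)-C\qquad\bigl(\text{resp., }\lambda G(x_1)+(1-\lambda)G(x_2)\subset G(x')+C\bigr).$$

It is *below-* (resp., *above-*) *$C$-concave-like* if $-G$ is above- (resp., below-) $C$-convex-like. For convex $X$, it is *above-naturally $C$-quasi-convex* if $G(x)\subset\operatorname{co}(G(x_1)\cup G(x_2))-C$ whenever $x\in[x_1,x_2]$.

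We treat these notions together.

**Definition 2.5.** $G$ is *of convex type* if at least one of the following holds:

(a) $G(X)+C$ is convex, as happens when $G$ is below-$C$-convex-like;

(b) $G$ is above-$C$-convex-like;

(c) $X$ is a convex subset of a topological vector space, and $G$ is continuous and above-naturally $C$-quasi-convex.

It is *of concave type* if $-G$ is of convex type.

If $T:\mathcal Z\to\mathbb R^n$ is continuous and linear with $T(C)\subset\mathbb R^n_+$, then each of (a)–(c) passes from $G$ to $T\circ G$, with the cone $\mathbb R^n_+$.

**Lemma 2.6.** *If $G$ is of convex type and $G(x_i)\subset z_i-C$ for $i=1,2$, then $G(X)$ meets $\frac12(z_1+z_2)-C$.*

*Proof.* Cases (a) and (b) are immediate. In case (c), put $z=\frac12(z_1+z_2)$ and $P_i=[z_i,z]-C$. These sets are closed, $P_1\cap P_2=z-C$, and $G(x)\subset P_1\cup P_2$ on $[x_1,x_2]$.

Suppose that $G(X)$ misses $z-C$. Then, for $x\in[x_1,x_2]$, we have $G(x)\subset P_1$ exactly when $G(x)\cap P_2=\emptyset$. The set of such $x$ is therefore closed and open in the segment. It contains $x_1$ but not $x_2$, which is impossible. □

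The following result is needed only for Theorem 4.7.

**Theorem 2.7** (see [16, 17]). *For every compact metric space $Q$, there is a continuous $g:Q\to[0,1]$ such that every continuum contained in a level set of $g$ is indecomposable. In particular, no level set of $g$ contains an arc.*

## 3. Blocking Pairs of Convex Sets

In this section, $\mathcal Z=\mathbb R^n$. Families of nonempty compact sets carry the Hausdorff metric. A set $D$ is *lower* if $D-C\subset D$, and *upper* if $D+C\subset D$.

**Definition 3.1.** Two nonempty compact families $\mathcal A,\mathcal B$ of nonempty compact sets form a *blocking pair* if, for every continuous increasing $h$,

$$\min_{A\in\mathcal A}\max_Ah=\max_{B\in\mathcal B}\min_Bh. \tag{3.1}$$

Let $K\supset C$ be a closed convex pointed cone. We call $A_0\in\mathcal A$ *$K$-minimal* if $A\in\mathcal A$ and $A\subset A_0-K$ imply $A_0\subset A-K$.

If $(\mathcal A,\mathcal B)$ is a blocking pair, then so is $(-\mathcal B,-\mathcal A)$. Put

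$$S^-=\{z:A\subset z-C\text{ for some }A\in\mathcal A\},\qquad S^+=\{z:B\subset z+C\text{ for some }B\in\mathcal B\}.$$

Part (a) below is an ordered form of the blocking relation of [6].

**Lemma 3.2.** *Let $(\mathcal A,\mathcal B)$ be a blocking pair.*

(a) *A closed lower set contains a member of $\mathcal A$ if and only if it meets every member of $\mathcal B$. The same holds for closed upper sets with the families interchanged.*

(b) *$S^+=\bigcap_{A\in\mathcal A}(A-C)$ and $S^-=\bigcap_{B\in\mathcal B}(B+C)$.*

(c) *For every $A\in\mathcal A$, the set $A-K$ contains a $K$-minimal member of $\mathcal A$.*

*Proof.* (a) Let $D$ be closed and lower. We may assume $D\ne\emptyset,\mathbb R^n$. Then $h(z)=\min\{t:z-te\in D\}$ is finite and satisfies $h(z)\le h(z')+\psi(z-z')$. Thus $h$ is continuous and increasing, and $D=\{h\le0\}$. Apply (3.1). The upper case is symmetric.

(b) Apply (a) to $z+C$ and $z-C$.

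(c) The families $\{A'\in\mathcal A:A'\subset A-K\}$ are nonempty and compact. Hence every chain for the preorder $A'\subset A-K$ has a lower bound, and Zorn's lemma applies. □

Next we construct a sparse set that nearly meets every sufficiently long segment in a given direction. It is an elementary one-direction variant of the dense forests of [18], with a variable scale as in a Whitney decomposition.

**Lemma 3.3.** *Let $v$ be a unit vector in a Euclidean space $E$, and let $0<\kappa<1$. Every sufficiently large $L$ has the following property. For each $(4L)^{-1}$-Lipschitz function $\rho:E\to[0,\infty)$, there is $\Gamma\subset\{\rho>0\}$ such that*

(a) *$|\gamma-\gamma'|\ge\rho(\gamma)/9$ for distinct $\gamma,\gamma'\in\Gamma$;*

(b) *if $\rho(p)>0$, there are $\gamma\in\Gamma$ and $s\in[0,L\rho(p)]$ with $|p+sv-\gamma|\le\kappa\rho(p)$ and $\rho(\gamma)\ge\rho(p)/2$.*

*Proof.* Write $E=\mathbb R\times\mathbb R^d$ with $v=(1,0)$. Choose a sequence $(w_j)_{j\in\mathbb Z}$ in $\mathbb R^d$, periodic with period $m$, such that every point of $\mathbb R^d$ is within $\kappa$ of some $w_j+\mathbb Z^d$. Put

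$$\Gamma_0=\bigcup_{j\in\mathbb Z}\{2j+1\}\times(w_j+\mathbb Z^d).$$

Every segment $q+[0,2m]v$ passes within $\kappa$ of $\Gamma_0$. Let $L\ge m$, and define

$$\Gamma=\bigcup_{r\in\{2^i:\,i\in\mathbb Z\}}\{\gamma\in r\Gamma_0:r\le\rho(\gamma)\le8r\}.$$

Distinct points of $r\Gamma_0$ and $r'\Gamma_0$ are at least $\min(r,r')$ apart. This is clear for $r=r'$. For $r<r'$, their first coordinates are an odd and an even multiple of $r$. Thus, for distinct $\gamma,\gamma'\in\Gamma$,

$$8|\gamma-\gamma'|\ge\min(\rho(\gamma),\rho(\gamma'))\ge\rho(\gamma)-|\gamma-\gamma'|,$$

which proves (a).

For (b), choose $r=2^i$ with $2r\le\rho(p)<4r$. There are $\gamma\in r\Gamma_0$ and $0\le s\le2mr\le L\rho(p)$ with $|p+sv-\gamma|\le\kappa r$. Then $|\gamma-p|\le2L\rho(p)$, so $|\rho(\gamma)-\rho(p)|\le\rho(p)/2$. In particular, $r\le\rho(\gamma)\le6r$ and $\gamma\in\Gamma$. □

We now choose coordinates. Let $E$ be the kernel of a linear functional that is positive on $C\setminus\{0\}$, and identify $\mathbb R^n$ with $E\times\mathbb R$ so that $e=(0,1)$. Then

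$$C=\{(p,t):t\ge N(p)\},\qquad |p|\le N(p)\le\Lambda|p|,$$

for a sublinear function $N$, a suitably scaled Euclidean norm on $E$, and some $\Lambda\ge1$. We put $\|(p,t)\|=\max(|p|,|t|)$. For $0<\theta<1$, consider the larger closed convex pointed cone

$$C_\theta=\{(p,t):t\ge\theta N(p)\}.$$

For a compact convex set $A_0$, let $M=\{z:A_0\cap(z+C_\theta)=\{z\}\}$ be its set of $C_\theta$-maximal points. Call $z\in M$ *regular* if some curve $c$ in $M$, defined on an open interval about $0$, has $c(0)=z$ and a nonzero derivative at $0$.

**Lemma 3.4.** *Either $A_0\subset z-C_\theta$ for some $z\in A_0$, or $A_0\subset\overline{\operatorname{co}}\,R-C_\theta$, where $R$ is the set of regular points.*

*Proof.* Fix an inner product on $\mathbb R^n$. Let $P$ be the metric projection onto $A_0$, and let $U$ be the interior of the dual cone of $C_\theta$. The set $W=\{w:w-A_0\subset U\}$ is convex. For $w\in W$, the point $P(w)$ maximizes $\langle w-P(w),\cdot\rangle$ on $A_0$. Hence $P(W)\subset M$.

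If $a$ maximizes $\langle u,\cdot\rangle$ on $A_0$ with $u\in U$, then $a+tu\in W$ for large $t$, and $P(a+tu)=a$. Thus $P(W)$ and $A_0$ have the same support function on $U$, and so on its closure. By separation,

$$A_0\subset\overline{\operatorname{co}}\,P(W)-C_\theta.$$

If $P(W)$ is a singleton, the first alternative holds.

Otherwise, given $w\in W$, choose $w'\in W$ with $P(w')\ne P(w)$. The curve $t\mapsto P(w+t(w'-w))$, $t\in[0,1]$, is Lipschitz. Let $t_0<1$ be the last time at which it equals $P(w)$. The curve is nonconstant on every interval $(t_0,t_0+\delta)$, so it has a nonzero derivative somewhere in each of them. Therefore $P(W)\subset\overline R$. □

The next proposition is the main step. We raise the boundary of a minimal member of $\mathcal A$ near a regular point and cut small conical pits into it. No member of $\mathcal A$ fits below the new surface. Some member of $\mathcal B$ must then enter a pit, and convexity makes it almost as narrow as the pit.

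**Proposition 3.5.** *Let $(\mathcal A,\mathcal B)$ be a blocking pair whose members are convex, and let $A_0\in\mathcal A$ be $C_\theta$-minimal. Then every regular point of $A_0$ belongs to $S^+$.*

*Proof.* We have $A_0-C_\theta=\{(p,t):t\le k(p)\}$, where

$$k(p)=\max_{(q,s)\in A_0}\bigl(s-\theta N(q-p)\bigr).$$

The function $k$ is concave, its graph contains $M$, and

$$k(p)\le k(p')+\theta N(p-p'). \tag{3.2}$$

In particular, $k$ is $\Lambda$-Lipschitz. Moreover,

$$A\in\mathcal A,\quad A\subset\{t\le k(p)\}\quad\Longrightarrow\quad M\subset A. \tag{3.3}$$

Indeed, let $w\in M$. Minimality gives $a\in A$ with $a-w\in C_\theta$, and there is $a_0\in A_0$ with $a_0-a\in C_\theta$. Hence $w=a_0=a$.

Let $z=(p_0,k(p_0))$ be regular, with curve $c$ and $c'(0)=(v,\sigma)$. Since $|\sigma|\le\Lambda|v|$, we may normalize $|v|=1$. Put

$$\mu=\frac{1-\theta}{36\Lambda},\qquad \beta=11\Lambda\kappa,$$

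where $\kappa>0$ is so small that $\beta\le\mu(1-\theta)/2$. Take $L\ge1/(1-\theta)$ as in Lemma 3.3.

*Step 1: construction of a lower set.* As $\tau\to0$, we have $c(\tau)=z+\tau(v,\sigma)+o(\tau)$. Since $c(-\tau)$ lies on the graph of $k$, we also have $k(p_0-\tau v)=k(p_0)-\tau\sigma+o(\tau)$. Hence we can fix first $\tau>0$ and then $\delta>0$ such that

$$\left|\frac{p'-p}{\tau}-v\right|\le\frac\kappa L,\qquad \frac{t'-t}{\tau}\ge\sigma-\frac\kappa L,\qquad \frac{k(p)-k(p-\tau v)}{\tau}\le\sigma+\frac\kappa L \tag{3.4}$$

whenever $|p-p_0|\le\delta$, $|t-k(p)|\le\delta$, and $\|(p',t')-c(\tau)\|\le\delta$.

By (3.3) and compactness of $\mathcal A$, there is $0<\eta<\min(\delta,\tau,\kappa)$ such that every $A\in\mathcal A$ contained in $\{t\le k(p)+\eta\}$ has a point within $\delta$ of $c(\tau)$. Apply Lemma 3.3 to

$$\rho(p)=\frac{\max(0,\eta-|p-p_0|)}{4L},$$

and define

$$a_\gamma=(\gamma,k(\gamma)-\beta\rho(\gamma)),\qquad D=\{t\le k(p)+\rho(p)\}\setminus\bigcup_{\gamma\in\Gamma}(a_\gamma+\operatorname{int}C). \tag{3.5}$$

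By (3.2) and the choice of $L$, we have $(k+\rho)(p)\le(k+\rho)(p')+N(p-p')$. Thus $D$ is a closed lower set.

*Step 2: $D$ contains no member of $\mathcal A$.* Suppose that $A\in\mathcal A$ and $A\subset D$. Then $A$ contains a point $a=(p,t)$ with

$$r:=\rho(p)>0,\qquad k(p)\le t\le k(p)+r.$$

Indeed, any point of $A$ strictly above the graph of $k$ will do. If there is none, take $a=z$, using (3.3). The set $A$ also contains a point $a'=(p',t')$ within $\delta$ of $c(\tau)$, so (3.4) applies.

Choose $\gamma$ and $s$ for $p$ by Lemma 3.3(b). Since $s\le Lr<\tau$, the point $(p^*,t^*)=a+(s/\tau)(a'-a)$ belongs to $A$. By (3.4),

$$|p^*-\gamma|\le2\kappa r,\qquad t^*\ge k(p)+s\sigma-\kappa r.$$

Concavity of $k$ and the last inequality in (3.4) give

$$k(\gamma)\le k(p+sv)+\Lambda\kappa r\le k(p)+s\sigma+(1+\Lambda)\kappa r.$$

As $r\le2\rho(\gamma)$, it follows that

$$t^*-N(p^*-\gamma)\ge k(\gamma)-5\Lambda\kappa r>k(\gamma)-\beta\rho(\gamma).$$

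So $(p^*,t^*)\in a_\gamma+\operatorname{int}C$, contradicting $A\subset D$.

*Step 3: a member of $\mathcal B$ enters an isolated pit.* By Lemma 3.2(a), some $B\in\mathcal B$ misses $D$, and $B$ meets $A_0-C$ at a point $b=(p,t)$. Since $t\le k(p)$, we have $b\in a_\gamma+\operatorname{int}C$ for some $\gamma\in\Gamma$. Now put $r=\rho(\gamma)$. By (3.2),

$$k(\gamma)-\beta r+N(p-\gamma)<t\le k(\gamma)+\theta N(p-\gamma).$$

Hence $N(p-\gamma)\le\beta r/(1-\theta)$, and

$$\|b-a_\gamma\|\le\frac{\beta r}{1-\theta}\le\frac{\mu r}{2}. \tag{3.6}$$

We claim that

$$w\notin D,\quad\|w-a_\gamma\|\le\mu r\quad\Longrightarrow\quad w\in a_\gamma+C. \tag{3.7}$$

Write $w=(q,u)$, so that $u\le k(\gamma)+\mu r$. First,

$$k(q)+\rho(q)\ge k(\gamma)+r-(\Lambda+1)\mu r\ge u.$$

Second, let $\gamma'\in\Gamma\setminus\{\gamma\}$. By Lemma 3.3(a), both $r$ and $\rho(\gamma')$ are at most $9|\gamma-\gamma'|$. Using (3.2) and $9\beta\le(1-\theta)/2$, we obtain

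$$\begin{aligned}
k(\gamma')-\beta\rho(\gamma')+N(q-\gamma')
&\ge k(\gamma)+(1-\theta-9\beta)|\gamma-\gamma'|-\Lambda\mu r\\
&\ge k(\gamma)+\frac{1-\theta}{18}\,r-\Lambda\mu r\ \ge\ u.
\end{aligned}$$

Thus $w\notin a_{\gamma'}+\operatorname{int}C$, and (3.7) follows from (3.5).

*Step 4: passage to the limit.* Let $\Delta\ge1$ bound the diameters of the members of $\mathcal B$, and put $\lambda=\mu r/(2\Delta)\le1$. For $b'\in B$, the point $b+\lambda(b'-b)$ lies in $B$ and within $\mu r$ of $a_\gamma$. By (3.7), $b'-b\in(a_\gamma-b)/\lambda+C$. Therefore (3.6) gives

$$\operatorname{dist}(b'-b,C)\le\frac{2\Delta\beta}{\mu(1-\theta)}\qquad\text{for all }b'\in B.$$

Also $\|b-z\|\le2r+\Lambda\eta\le3\Lambda\kappa$. Let $\kappa\to0$, keeping $\theta$ and $\mu$ fixed. A subsequence of the resulting sets $B$ converges to a member of $\mathcal B$ contained in $z+C$. Hence $z\in S^+$. □

**Theorem 3.6.** *Let $(\mathcal A,\mathcal B)$ be a blocking pair whose members are convex. Then $S^+$ contains a member of $\mathcal A$, or $S^-$ contains a member of $\mathcal B$.*

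*Proof.* By Lemma 3.2(b), $S^+$ is closed and convex. By Lemma 3.4 and Proposition 3.5, one of the following holds for each $\theta$:

(i) some $A_0\in\mathcal A$ satisfies $A_0\subset(A_0\cap S^+)-C_\theta$;

(ii) every $C_\theta$-minimal $A_0\in\mathcal A$ satisfies $A_0\subset z-C_\theta$ for some $z\in A_0$.

One of them holds along a sequence $\theta_j\to1$. Note that limits of points $c_j\in C_{\theta_j}$ belong to $C$.

If (i) holds along the sequence, compactness gives a member of $\mathcal A$ in $S^+-C=S^+$.

If (ii) holds along the sequence, fix $A\in\mathcal A$. By Lemma 3.2(c), there are $a_j\in A$ and $A_j\in\mathcal A$ with $A_j\subset a_j-C_{\theta_j}$. Passing to a subsequence, we find that $A$ meets $S^-$. Thus the closed upper set $S^-$ meets every member of $\mathcal A$. By Lemma 3.2(a), it contains a member of $\mathcal B$. □

## 4. Minimax Equalities for Set-Valued Mappings

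We now prove the main result. No topology on $X$ or $Y$ is needed unless Definition 2.5(c) is used.

**Theorem 4.1.** *Let $F:X\times Y\rightrightarrows\mathcal Z$ have relatively compact range, and suppose that*

(i) *for each $y\in Y$, the mapping $x\mapsto F(x,y)$ is of convex type;*

(ii) *for each $x\in X$, the mapping $y\mapsto F(x,y)$ is of concave type.*

*Then $F$ has the universal minimax property if and only if one of the players is a dictator.*

*Proof.* Sufficiency is Lemma 2.3(a). For necessity, it is enough to find a $2\varepsilon$-dictator for each $\varepsilon>0$, because the same player then occurs for arbitrarily small $\varepsilon$. Let $Q$ be a compact set containing the range.

*Step 1: reduction to finite dimension.* If $w\notin2\varepsilon e-\operatorname{int}C$, separation gives $\xi\in C^*$ with $\xi(e)=1$ and $\xi(w)\ge2\varepsilon$. The set $(Q-Q)\setminus(2\varepsilon e-\operatorname{int}C)$ is compact. Hence there are $\xi_1,\dots,\xi_n\in C^*$, with $n\ge1$ and $\xi_i(e)=1$, such that

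$$w\in Q-Q,\quad\max_i\xi_i(w)\le\varepsilon\quad\Longrightarrow\quad w\in2\varepsilon e-C. \tag{4.1}$$

Put $T=(\xi_1,\dots,\xi_n)$, $G=T\circ F$, $K=\mathbb R^n_+$, and $\mathbf 1=Te$. Since $T(\operatorname{int}C)\subset\operatorname{int}K$, the mapping $G$ has the universal minimax property for $K$. It also satisfies (i) and (ii).

Let $\mathcal A$ and $\mathcal B$ be the closures, in the Hausdorff metric, of the families $\{\overline{G(x,Y)}:x\in X\}$ and $\{\overline{G(X,y)}:y\in Y\}$. They form a blocking pair for $K$.

*Step 2: convexity of minimal members.* Let $A=\lim_j\overline{G(x_j,Y)}$ be $K$-minimal. Take $z_1,z_2\in A-K$ and $\delta>0$. By minimality, neither of the closed lower sets

$$D_i=(A-K)\setminus(z_i-\delta\mathbf 1+\operatorname{int}K),\qquad i=1,2,$$

contains a member of $\mathcal A$. By Lemma 3.2(a), some member of $\mathcal B$ misses $D_i$. So some $G(X,y_i)$ has positive distance from $D_i$.

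The sets $G(x_j,y_i)$ lie in $G(X,y_i)$, and their points are uniformly close to $A$ for large $j$. Consequently,

$$G(x_j,y_i)\subset z_i-2\delta\mathbf 1+K,\qquad i=1,2,$$

for large $j$. By Lemma 2.6, applied to $-G(x_j,\cdot)$, the set $G(x_j,Y)$ meets $\frac12(z_1+z_2)-2\delta\mathbf 1+K$. Let $j\to\infty$ and then $\delta\to0$. We obtain $\frac12(z_1+z_2)\in A-K$. Thus the closed set $A-K$ is convex.

Let $\mathcal A'$ be the closure of $\{\operatorname{co}A:A\in\mathcal A\text{ is }K\text{-minimal}\}$. For minimal $A$, we have $A\subset\operatorname{co}A\subset A-K$. Together with Lemma 3.2(c), this shows that replacing $\mathcal A$ by $\mathcal A'$ does not change the left side of (3.1). By compactness, each member of $\mathcal A'$ contains a member of $\mathcal A$. Construct $\mathcal B'$ symmetrically. Then $(\mathcal A',\mathcal B')$ is a blocking pair with convex members.

*Step 3: conclusion.* Apply Theorem 3.6 to $(\mathcal A',\mathcal B')$. By symmetry, assume its second alternative. Then there is $\bar B\in\mathcal B$ such that, for each $b\in\bar B$, the set $b-K$ contains a member of $\mathcal A$.

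Use the maximum norm on $\mathbb R^n$, and choose $\bar y$ with $\overline{G(X,\bar y)}$ within $\varepsilon/2$ of $\bar B$. Given $z\in F(X,\bar y)$, choose $b\in\bar B$ within $\varepsilon/2$ of $Tz$. Then choose $A\in\mathcal A$ with $A\subset b-K$, and $x$ with $\overline{G(x,Y)}$ within $\varepsilon/2$ of $A$. For all $a\in F(x,Y)$, we have $\max_i\xi_i(a-z)\le\varepsilon$. By (4.1), $F(x,Y)\subset z+2\varepsilon e-C$. □

**Remark 4.2.** Theorem 4.1 covers all four combinations of above- or below-$C$-convex-likeness with above- or below-$C$-concave-likeness. The point $x'$ in Definition 2.4 may depend on the opponent's strategy. In particular, the theorem applies to the mappings of [5, Theorem 4.5]. It also applies to the continuous mappings of [5, Theorem 4.9] that are above-$C$-concave in $y$.

**Example 4.3.** Let $C=\mathbb R^2_+$ and $e=(1,1)$.

(a) On $[-1,1]^2\times[-1,1]$, let $f(x,y)=(x_1+x_2y,\,-x_1+x_2y)$. The minimizer is an exact dictator, with $\bar y=0$, and the maximizer is not. The common value in (1.1) is $\min_{|s|\le1}h(s,-s)$.

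(b) On $[0,1]\times[0,1]$, let $f(x,y)=(x-y,y-x)$. Then $\psi(f(x,y))=|x-y|$, so $v_-(\psi)=0$ and $v_+(\psi)=1/2$.

Part (b) shows that Gerstewitz functions need not preserve concavity, contrary to [5, Remark 3.15]. For set-valued mappings, even the linear case of (1.1) is not automatic: the constant mapping $F\equiv[0,1]$ shows that [5, Theorem 4.1] needs a further hypothesis. Our proofs use only definitions from [5].

The other concavity condition allowed in [5, Theorem 4.9] is *above-proper $C$-quasi-concavity*: for $y\in[y_1,y_2]$, the set $F(x,y)-C$ contains $F(x,y_1)$ or $F(x,y_2)$. It cannot replace hypothesis (ii).

**Example 4.4.** Let $C=\mathbb R^2_+$, and let $L_1,L_2$ be disjoint nondegenerate closed segments of the line $s+t=0$. Choose $w\in C$ such that $a-b\in w-C$ for all $a,b\in L_1\cup L_2$. Put $X=L_1\times L_2$, $Y=[-2,2]$, and

$$F(x,y)=\begin{cases}\{x_2,\ x_1-yw\},&0\le y\le1,\\ \{x_2,\ (2-y)(x_1-w)+(y-1)x_2\},&1\le y\le2.\end{cases}$$

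For $y\le0$, use the same formula with $|y|$ in place of $y$ and with $x_1,x_2$ interchanged.

The mapping $F$ is continuous. It is above-$C$-convex-like in $x$, being a union of two affine mappings. The sets $F(x,y)-C$ increase on $[-2,0]$ and decrease on $[0,2]$, so $F$ is above-properly $C$-quasi-concave in $y$.

We have $F(x,Y)-C=\{x_1,x_2\}-C$, $F(X,-2)=L_1$, and $F(X,2)=L_2$. Hence both sides of (1.1) equal $\max_i\min_{L_i}h$. However, every $F(x,Y)$ and every $F(X,y)$ contains two distinct points of the line $s+t=0$, and distinct points of this line are incomparable. So there is no exact dictator and, by Lemma 2.3(b), no dictator.

The next example shows that the scalarizations in Theorem 4.1 cannot be restricted to the quasi-convex and quasi-concave ones. These include all linear functionals and all Gerstewitz functions.

**Example 4.5.** Let $C=\mathbb R^3_+$, and let $Q$ be a square in the plane $z_1+z_2+z_3=0$. Let $X$ consist of the compact convex subsets of $Q$ that meet its left and right sides. Let $Y$ consist of those that meet its top and bottom sides. Put $F(x,y)=x\cap y$, which is nonempty.

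Then $F(x,Y)=x$ and $F(X,y)=y$, so (i), (ii), and (L) hold. None of these sets is a singleton, and distinct points of $Q$ are incomparable. Thus there is no dictator, and (1.1) fails for some continuous increasing $h$.

Nevertheless, (1.1) holds for every continuous quasi-convex $h$. Indeed, the compact convex set $\{z\in Q:h(z)\le v_-(h)\}$ meets every member of $Y$. The left and right sides are members of $Y$, so this set belongs to $X$. Hence $v_+(h)\le v_-(h)$. The quasi-concave case is symmetric.

In finite dimension, finitely many suitable scalarizations suffice for an approximate conclusion, uniformly over all strategy sets.

**Corollary 4.6.** *Let $\mathcal Z=\mathbb R^n$, let $Q\subset\mathbb R^n$ be compact and convex, and let $\varepsilon>0$. There are $\delta>0$ and continuous increasing $h_1,\dots,h_m$, depending only on $C,e,Q,\varepsilon$, with the following property. If $F:X\times Y\rightrightarrows Q$, all sets $F(x,Y)-C$ and $F(X,y)+C$ are convex, and*

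$$v_+(h_i)-v_-(h_i)\le\delta,\qquad i=1,\dots,m,$$

*then one player is an $\varepsilon$-dictator.*

*Proof.* Choose a sequence $(h_i)$ of continuous increasing functions that is dense among such functions for uniform convergence on $Q$. If the assertion fails, there is for each $m$ a counterexample $F_m$ on $X_m\times Y_m$ for $h_1,\dots,h_m$ and $\delta=1/m$.

Let $\mathcal A_m$ and $\mathcal B_m$ be the closures of the families of sets $\overline{\operatorname{co}}\,F_m(x,Y_m)$ and $\overline{\operatorname{co}}\,F_m(X_m,y)$. By the convexity assumption, the two sides of (3.1) for these families are the values $v_+(h)$ and $v_-(h)$ of $F_m$.

The nonempty compact convex subsets of $Q$ form a compact metric space. Along a subsequence, $\mathcal A_m\to\mathcal A$ and $\mathcal B_m\to\mathcal B$ in the Hausdorff metric on subsets of that space. The limits satisfy (3.1) for each $h_i$, so they form a blocking pair. Theorem 3.6 and the approximation in Step 3 of the proof of Theorem 4.1 give an $\varepsilon$-dictator for $F_m$ when $m$ is large. This is a contradiction. □

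When all continuous functions are admitted as scalarizations, path-connectedness can take the place of convexity.

**Theorem 4.7.** *Let $X,Y$ be compact spaces, $Q$ a compact metric space, and $F:X\times Y\rightrightarrows Q$. Suppose that $x\mapsto F(x,Y)$ and $y\mapsto F(X,y)$ are continuous with compact path-connected values. Then* (1.1) *holds for every continuous $h:Q\to\mathbb R$ if and only if one of the following holds:*

(a) *there is $\bar y$ such that, for each $z\in F(X,\bar y)$, some $x$ satisfies $F(x,Y)=\{z\}$;*

(b) *there is $\bar x$ such that, for each $z\in F(\bar x,Y)$, some $y$ satisfies $F(X,y)=\{z\}$.*

*In particular, this applies to every continuous single-valued $f:X\times Y\to Q$ when $X,Y$ are compact and path-connected.*

*Proof.* Sufficiency is immediate. For necessity, consider the compact families $\mathcal A=\{F(x,Y):x\in X\}$ and $\mathcal B=\{F(X,y):y\in Y\}$. Taking $h=-\operatorname{dist}(\cdot,T)$ in (1.1), we see that a closed set $T$ meeting every member of $\mathcal A$ contains a member of $\mathcal B$.

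Every member of $\mathcal A$ meets every member of $\mathcal B$. If both families contain singletons, these singletons coincide, and (a) holds. By symmetry, we may therefore assume that $\mathcal B$ contains no singleton.

Let $S=\{z:\{z\}\in\mathcal A\}$, which is closed, and let $g$ be given by Theorem 2.7. Fix $\varepsilon>0$ and put $S_\varepsilon=\{z:\operatorname{dist}(z,S)\le\varepsilon\}$, with $\operatorname{dist}(z,\emptyset)=\infty$.

The members of $\mathcal A$ at distance at least $\varepsilon$ from $S$ form a compact family. None is a singleton, so each contains an arc, and $g$ is nonconstant on it. By compactness, there is $c>0$ such that $g(A)$ is an interval of length at least $c$ for all these members $A$. Hence the closed set

$$T=S_\varepsilon\cup g^{-1}(c\mathbb Z)$$

meets every member of $\mathcal A$, and so contains some $B\in\mathcal B$.

Suppose that $b\in B\setminus S_\varepsilon$. There is an arc in $B$ starting at $b$, and an initial subarc avoids $S_\varepsilon$. This subarc lies in $g^{-1}(c\mathbb Z)$, hence in one level set of $g$, which is impossible. Thus $B\subset S_\varepsilon$. Letting $\varepsilon\to0$, we obtain a member of $\mathcal B$ contained in $S$. This is (a). □

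Path-connectedness cannot be weakened to connectedness.

**Example 4.8.** In Example 4.5, replace compact convex subsets by compact connected subsets. The families $X,Y$ are compact, $F(x,y)=x\cap y$ is still nonempty, and $F(x,Y)=x$, $F(X,y)=y$. Neither (a) nor (b) holds.

Let $h$ be continuous and $\alpha\in\mathbb R$. Colour the vertices of a fine Hex grid in $Q$ according to whether $h\le\alpha$ or $h>\alpha$. By the Hex theorem [19], the first colour joins the left and right sides, or the second joins the top and bottom sides. Letting the mesh tend to zero gives $v_+(h)\le\alpha$ or $v_-(h)\ge\alpha$. As $\alpha$ is arbitrary, (1.1) holds.

## 5. Saddle Points for All Increasing Scalarizations

We conclude with the consequences of Theorem 4.1 for saddle points.

**Definition 5.1** (see [5]). A pair $(x,y)$ is an *$\mathbb R_+$-saddle point* of $h\circ F$ if $\sup h(F(x,Y))=\inf h(F(X,y))$. In that case, $h(F(x,y))$ consists of this common value.

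**Theorem 5.2.** *Assume* (L) *and the hypotheses of Theorem 4.1. The following are equivalent.*

(a) *For every continuous increasing $h$, the mapping $h\circ F$ has an $\mathbb R_+$-saddle point.*

(b) *For all continuous increasing $h_1,h_2$, there are $(x,y)$ and $z\in F(x,y)$ such that $z$ minimizes $h_1$ on $F(X,y)$ and maximizes $h_2$ on $F(x,Y)$.*

(c) *One player is an exact dictator.*

*When these hold, one player's strategy in* (a) *and* (b) *can be chosen independently of the scalarizations.*

*Proof.* Taking $h_1=h_2$ shows that (b) implies (a). By Theorem 4.1 and Lemma 2.3(b), (a) implies (c).

Suppose that the minimizer is an exact dictator. Take $\bar y$ from Lemma 2.3(b), and put $B=\overline{F(X,\bar y)}$. Every point of the compact set $B$ lies above a $C$-minimal point of $B$. So some $C$-minimal point $z$ minimizes $h_1$ on $B$. Choose $x$ with $F(x,Y)\subset z-C$. Then $F(x,\bar y)\subset B\cap(z-C)=\{z\}$, and (b) holds at $(x,\bar y)$. The other case is symmetric. □

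**Remark 5.3.** The equivalence of (a) and (b) is an ordered analogue of the results in [7, 9]. The new conclusion is (c), which fails for tight forms without convexity.

For matrix games, we obtain a criterion consisting of finitely many cone inequalities.

**Corollary 5.4.** *Let $X,Y$ be the sets of mixed strategies for a finite matrix $(a_{ij})$ with entries in $\mathcal Z$, and let $f(x,y)=\sum_{i,j}x_iy_ja_{ij}$. Identify rows and columns with pure strategies. Then $h\circ f$ has a saddle point for every continuous increasing $h$ if and only if one of the following holds:*

(a) *there are $\bar y\in Y$ and strategies $x^i\in X$ such that $f(i,\bar y)-f(x^i,j)\in C$ for all $i,j$;*

(b) *there are $\bar x\in X$ and strategies $y^j\in Y$ such that $f(i,y^j)-f(\bar x,j)\in C$ for all $i,j$.*

*Proof.* If the minimizer is an exact dictator, then (a) holds. Conversely, under (a), the strategy $x'=\sum_ix_ix^i$ satisfies $f(x',Y)\subset f(x,\bar y)-C$ for each $x\in X$. The same argument applies to the maximizer and (b). Now use Theorem 5.2. □

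**Corollary 5.5.** *In Theorem 5.2, suppose also that $X=Y$ and $F(y,x)=-F(x,y)$. Then* (a)–(c) *hold if and only if $F(x^*,Y)\subset-C$ for some $x^*\in X$.*

*Proof.* If such an $x^*$ exists, then $F(X,x^*)\subset C$, and $(x^*,x^*)$ is an $\mathbb R_+$-saddle point of every $h\circ F$.

Conversely, assume (c). By skew-symmetry, both players are exact dictators. Take $z\in F(\bar x,\bar y)$. There are $x,y$ with $F(x,Y)\subset z-C$ and $F(X,y)\subset z+C$. Since $F(x,x)=-F(x,x)$, the first inclusion gives $z\in C$. Therefore $F(y,Y)=-F(X,y)\subset-C$, and we take $x^*=y$. □
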